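# A Short Proof of the Optimal Rate in Deconvolution with Laplace or Normal Errors

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In density deconvolution, a probability density $f$ is to be recovered from the observations

$$Y_j = X_j+\varepsilon_j,\qquad j=1,\dots,n,$$

where the $X_j$ have density $f$, the errors $\varepsilon_j$ have density $g$, and all $2n$ variables are independent. Each $Y_j$ then has density $f*g$. For known $g$, optimal rates of convergence go back to Carroll and Hall (1988) and Fan (1991, 1993). Efromovich (1997) and Neumann (1997) replace knowledge of $g$ by a separate sample of errors.

Meister (2004) needs no such sample. He supposes that $g$ is either the Laplace or the standard normal density, and that the modulus of the Fourier transform of $f$ lies between $C_1t^{-2}$ and $C_2t^{-2}$ for $|t|\ge T$. His main result (theorems 3 and 4 there) has two parts. An estimator which first tests for $g$ has mean integrated square error (MISE) of order at most $(\ln n)^{-3/2}$. If $T^2\ge 3C_2$, no estimator has a better uniform rate. Related models with a partly known error density are treated by Butucea and Matias (2005) and Butucea, Matias and Pouet (2008).

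This paper gives a short proof of both parts. The main difficulty lies in the lower bound, where two observation densities with close Fourier transforms must be shown to be statistically close. Meister bounds their $L_1$-distance by means of Sobolev estimates for the transforms, a weighted Cauchy–Schwarz inequality and a splitting of the real line at a second tuning sequence. The other standard method uses the $\chi^2$-distance; see Fan (1991), Butucea and Tsybakov (2004), Hall and Meister (2007), Meister (2009) and, for a recent instance, Scricciolo (2026). It rests on a pointwise lower bound for an observation density and a weighted $L_2$-estimate for the perturbation.

Here these estimates are replaced by one identity. If the transforms of $f_1$ and $f_2$ agree on $[-M,M]$, where $M\ge1$, and $g_N$ is the standard normal density, then

$$(f_1-f_2)*g_N=(1+M^2)e^{-M^2/2}\,(f_1-f_2)*q$$

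for a probability density $q$. The $L_1$-bound can be read off, and nothing about the tails of $f_1,f_2$ or the derivatives of their transforms is needed. For the upper bound, a single pointwise inequality covers both error densities and both outcomes of the test.

The ingredients are classical. Meister (2004) already builds his two target densities from tangent lines and Pólya's criterion, and the pair used below is a variant of his. The simplification comes from applying this device to the *error* density. Changing a Fourier multiplier inside a spectral gap is an old method of approximation theory, associated with Beurling and Sz.-Nagy (see Shapiro (1971)), although I have not seen it used for this lower bound. The reduction to two hypotheses is due to Le Cam (1973).

Section 2 states two general lemmas on normal errors. Section 3 describes the estimation problem and states the theorems. Section 4 contains the proofs.

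## 2 Approximate overlapping under normal errors

Write $\psi_v(t)=\int e^{itx}v(x)\,dx$ for the Fourier transform, $\|\cdot\|_p$ for the norm of $L_p(\mathbb R)$, and $E_h$ for the expectation when the $Y_j$ have density $h$. Apart from Fourier inversion and Plancherel's identity, only the following result is quoted (Pólya (1949); see also Durrett (1996)).

**Pólya's criterion** *Let $\varphi$ be even and continuous with $\varphi(0)=1$. If $\varphi$ is convex and decreases to $0$ on $[0,\infty)$, then it is a characteristic function. If it is also integrable, then $\varphi=\psi_q$ for a bounded continuous probability density $q$.*

Meister speaks of overlapping when two different target densities can produce the same observation density, which rules out consistent estimation. The first lemma shows that normal errors nearly have this effect on any two densities with the same low frequencies.

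**Lemma 1** *Let $M\ge 1$, and let $v\in L_1(\mathbb R)$ satisfy $\psi_v=0$ on $[-M,M]$. Then*

$$\|v*g_N\|_1\le (1+M^2)e^{-M^2/2}\,\|v\|_1 .$$

Consequently, $n$ observations say very little about frequencies beyond $4\sqrt{\ln n}$.

**Lemma 2** *Let $n\ge2$ and $M\ge4\sqrt{\ln n}$. Let $f_1,f_2$ be square integrable densities with $\psi_{f_1}=\psi_{f_2}$ on $[-M,M]$. Then every estimator $\hat f_n$ based on $Y_1,\dots,Y_n$ satisfies*

$$\max_{j=1,2}E_{f_j*g_N}\|\hat f_n-f_j\|_2^2\ \ge\ \tfrac18\|f_1-f_2\|_2^2 .$$

## 3 Rate-optimal estimation with two possible error densities

Fix $0<C_1\le C_2$ and $T\ge1$. The classes considered by Meister (2004) are

$$\begin{aligned}\mathcal F&=\{f\text{ density}\mid C_1t^{-2}\le|\psi_f(t)|\le C_2t^{-2}\text{ for all }|t|\ge T\},\\ \mathcal G&=\{g_L,g_N\},\end{aligned}\tag{3.1}$$

where $g_L(x)=\frac12e^{-|x|}$. Thus $\psi_{g_L}(t)=(1+t^2)^{-1}$ and $\psi_{g_N}(t)=e^{-t^2/2}$. The maximal MISE of an estimator is

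$$R(\hat f_n)=\sup_{g\in\mathcal G}\sup_{f\in\mathcal F}E_{f*g}\|\hat f_n-f\|_2^2 .$$

Meister's estimator is defined as follows. Fix any $t_0\ge T$ for which

$$O:=\frac{C_1}{t_0^2(1+t_0^2)}\ >\ U:=\frac{C_2}{t_0^2}\,e^{-t_0^2/2};$$

all large $t_0$ qualify. Every $f\in\mathcal F$ satisfies $|\psi_{f*g_L}(t_0)|\ge O$ and $|\psi_{f*g_N}(t_0)|\le U$. With $\hat\psi_n(t)=\frac1n\sum_{j=1}^ne^{itY_j}$, the error density is selected by

$$\hat g=\begin{cases}g_L&\text{if }|\hat\psi_n(t_0)|\ge (O+U)/2,\\ g_N&\text{otherwise,}\end{cases}\tag{3.2}$$

and $f$ is estimated by

$$\hat f_n(x)=\frac1{2\pi}\int_{-\omega_n}^{\omega_n}e^{-itx}\,\frac{\hat\psi_n(t)}{\psi_{\hat g}(t)}\,dt,\qquad \omega_n=\tfrac12\sqrt{\ln n}.\tag{3.3}$$

The next two statements are his theorems 3 and 4.

**Theorem 1** *There is a constant $C$, depending only on $C_1,C_2,T,t_0$, such that the estimator (3.3) satisfies*

$$R(\hat f_n)\le C(\ln n)^{-3/2}\qquad\text{for all }n\ge2 .$$

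*In particular, its MISE tends to zero uniformly over $\mathcal F$ and $\mathcal G$.*

**Theorem 2** *Let $T^2\ge3C_2$ and $C_1<C_2$. Then, for all $n\ge2$, every estimator $\hat f_n$ satisfies*

$$R(\hat f_n)\ge c\,(\ln n)^{-3/2},\qquad c=\frac{(C_2-C_1)^2}{768\,\pi\,(4T)^3}.$$

The inequality $C_1<C_2$ is tacit in Meister's paper: his proof, too, yields a constant proportional to $(C_2-C_1)^2$. Since his statement does not explicitly exclude equality, I add that case. It is not needed for theorems 1 and 2.

**Theorem 3** *Let $T^2\ge3C_2$ and $C_1=C_2$. Then the lower bound of theorem 2 holds with some $c>0$ depending only on $C_2$ and $T$.*

## 4 Proofs

**Proof of lemma 1:** Replace $e^{-t^2/2}$ on $[-M,M]$ by its tangents at $\pm M$:

$$\gamma(t)=\begin{cases}e^{-M^2/2}(1+M^2-M|t|)&\text{if }|t|\le M,\\ e^{-t^2/2}&\text{if }|t|>M.\end{cases}$$

Since $e^{-t^2/2}$ is convex on $[1,\infty)$, the function $\gamma$ is convex and decreasing on $[0,\infty)$. Pólya's criterion gives a density $q$ with $\gamma=\gamma(0)\psi_q$. Now $\psi_v$ vanishes wherever $\gamma\ne\psi_{g_N}$, so $\psi_v\psi_{g_N}=\gamma(0)\psi_v\psi_q$. Hence $v*g_N=\gamma(0)\,v*q$, and the claim follows from $\|v*q\|_1\le\|v\|_1$. ■

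**Proof of lemma 2:** Put $h_j=f_j*g_N$ and $m=\min\{h_1,h_2\}$. By lemma 1 and $1+M^2\le4e^{M^2/4}$,

$$1-\int m=\tfrac12\|h_1-h_2\|_1\le4e^{-M^2/4}\le 4n^{-4}\le\frac1{2n}.$$

Under either hypothesis, the joint density of the sample is at least $m(y_1)\cdots m(y_n)$. For every sample, the triangle inequality gives $\|\hat f_n-f_1\|_2^2+\|\hat f_n-f_2\|_2^2\ge\frac12\|f_1-f_2\|_2^2$. Integration yields

$$\sum_{j=1}^2E_{h_j}\|\hat f_n-f_j\|_2^2\ \ge\ \tfrac12\|f_1-f_2\|_2^2\Big(1-\frac1{2n}\Big)^n\ \ge\ \tfrac14\|f_1-f_2\|_2^2 .\qquad■$$

**Proof of theorem 1:** Fix $f\in\mathcal F$ and $g\in\mathcal G$. Put $\delta=(O-U)/2$ and $\Delta(t)=|\hat\psi_n(t)-\psi_f(t)\psi_g(t)|$. By independence, $E_{f*g}\Delta(t)^2\le1/n$ for every $t$.

A wrong decision in (3.2) forces $\Delta(t_0)\ge\delta$. Both error transforms take values in $[e^{-t^2},1]$ at $t$. Therefore $|\psi_{\hat g}-\psi_g|\le\Delta(t_0)/\delta$ everywhere, and $\psi_{\hat g}\ge n^{-1/4}$ on $[-\omega_n,\omega_n]$. On this interval,

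$$\Big|\frac{\hat\psi_n(t)}{\psi_{\hat g}(t)}-\psi_f(t)\Big|\le n^{1/4}\big(\Delta(t)+\Delta(t_0)/\delta\big).$$

The right side has second moment at most $(1+1/\delta)^2n^{-1/2}$. Moreover, $|\psi_f(t)|\le Kt^{-2}$ for all $t\neq0$, where $K=\max\{C_2,T^2\}$. Plancherel's identity now gives

$$R(\hat f_n)\le\frac{(1+1/\delta)^2\,\omega_n}{\pi\sqrt n}+\frac{K^2}{3\pi\,\omega_n^3}\le C(\ln n)^{-3/2}.\qquad■$$

**Proof of theorem 2:** Put $a=\sqrt{3C_2}\le T$, and replace $C_2t^{-2}$ on $[-a,a]$ by its tangents at $\pm a$:

$$\varphi(t)=\begin{cases}1-2|t|/(3a)&\text{if }|t|\le a,\\ C_2t^{-2}&\text{if }|t|>a.\end{cases}\tag{4.1}$$

With $M=4T\sqrt{\ln n}\ge T$, define

$$\varphi_j(t)=\varphi(t)\Big(1-\frac{C_2-C_1}{2C_2}\min\Big\{\frac{|t|}M,\,j\Big\}\Big),\qquad j=1,2.$$

On $[0,\infty)$ both factors are nonnegative, nonincreasing and convex, hence so is their product. By Pólya's criterion, $\varphi_j=\psi_{f_j}$ for a bounded density $f_j$. The second factor lies in $[C_1/C_2,1]$, so $f_1,f_2\in\mathcal F$.

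The two transforms agree on $[-M,M]$ and differ by $\frac12(C_2-C_1)t^{-2}$ for $|t|\ge2M$. Lemma 2 and Plancherel's identity give

$$R(\hat f_n)\ \ge\ \frac1{8\pi}\int_{2M}^\infty\frac{(C_2-C_1)^2}{4t^4}\,dt=\frac{(C_2-C_1)^2}{768\,\pi M^3}.\qquad■$$

**Proof of theorem 3:** The modulus of the transform is now prescribed for $|t|\ge T$, so we change its phase. This is done by adding a rescaled perturbation to a heavy-tailed density, in the manner of Fan (1991).

Let $f_1\in\mathcal F$ be the continuous density with transform (4.1). Fourier inversion gives $f_1(0)>0$ and, after two integrations by parts,

$$x^2f_1(x)=\frac{6C_2}{\pi}\int_a^\infty\frac{1-\cos tx}{t^4}\,dt .$$

The right side is positive for $x\ne0$. By the Riemann–Lebesgue lemma, it has a positive limit as $|x|\to\infty$. Hence $f_1(x)\ge b/(1+x^2)$ for some $b>0$.

Choose a real, odd, infinitely differentiable function $\theta\not\equiv0$ supported in $\{1\le|t|\le2\}$, and define $u$ by

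$$\psi_u(t)=C_2t^{-2}\big(e^{i\theta(t)}-1\big),\qquad \psi_u(0)=0.$$

This transform is smooth, has compact support and satisfies $\psi_u(-t)=\overline{\psi_u(t)}$. So $u$ is a nonzero real Schwartz function with integral $0$, and $|u(x)|\le B/(1+x^2)$ for some $B$. Put

$$M=4\max\{T,B/b\}\sqrt{\ln n},\qquad f_2(x)=f_1(x)+M^{-1}u(Mx).$$

As $M\ge\max\{1,B/b\}$, the function $f_2$ is a density. As $M\ge a$, its transform is $\varphi(t)e^{i\theta(t/M)}$. Thus $f_2\in\mathcal F$, and $\psi_{f_2}=\psi_{f_1}$ on $[-M,M]$. Lemma 2 gives

$$R(\hat f_n)\ge\tfrac18\|f_1-f_2\|_2^2=\tfrac18\|u\|_2^2\,M^{-3}.\qquad■$$
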